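# SHARP TURNPIKE THRESHOLDS FOR INTEGER PROGRAMS WITH LEONTIEF TRANSIENT ROWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapiro showed that once certain basic variables of a linear program exceed fixed thresholds, using any one of the corresponding activities is an optimal first decision in the integer program. This holds however small the remaining, transient, basic variables may be. We bound these thresholds independently of the numbers of rows and columns, under a Leontief condition on the transient rows of the optimal tableau. Let Δ be the largest absolute determinant of a basis. The threshold 4Δ² then suffices. If all but at most one of the rows concerned also satisfy an integrality or dominance condition, the threshold Δ suffices, and Δ − 1 in general does not. The other rows and the costs are unrestricted. The same bounds apply to the distance between integer and linear optima. The proof extends an inequality of Sissokho on zero-sum sequences from one equation to Leontief systems of any size.

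## INTRODUCTION

This paper asks how large the resources of an integer program must be before a turnpike decision becomes optimal. The problem is

$$\text{minimize } cw \quad\text{subject to}\quad Aw=b,\quad w \text{ non-negative integer}. \tag{1}$$

The data are integers, and the $m\times(n+m)$ matrix $A$ has rank $m$ and columns $a_j$. Let $F(b)$ be the optimal value, with $F(b)=\infty$ if there is no solution. Let $\Delta$ be the largest absolute $m\times m$ minor of $A$.

Write $A=(R,B)$, where $B$ is an optimal linear programming (LP) basis, and put

$$D=|\det B|,\quad \bar b=B^{-1}b,\quad \bar R=B^{-1}R,\quad \pi=c_BB^{-1},\quad \bar c=c_R-\pi R\ge0 .$$

We let $b$ vary in $K_B=\{b\in\mathbb Z^m:\bar b\ge0\}$. Every minor of $\bar R$ is, up to sign, an $m\times m$ minor of $A$ divided by $D$.

For $I\subseteq\{1,\dots,m\}$, consider the relaxation

$$\text{minimize } \bar cx\quad\text{subject to}\quad x\in\mathbb Z^n_{+},\quad y=\bar b-\bar Rx\in\mathbb Z^m,\quad y_\alpha\ge0\ \ (\alpha\notin I). \tag{2}$$

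The rows outside $I$ are called *transient*. If there are none, (2) is Gomory's problem [8] over the group $G=B^{-1}\mathbb Z^m/\mathbb Z^m$, which has order $D$. The general relaxation was studied by Shapiro [12] and Wolsey [15].

Shapiro proved that (2) solves (1) when the $\bar b_i$, $i\in I$, are large enough, but he gave no estimate of how large. Estimates follow from later bounds on the distance between integer and LP optima. Cook, Gerards, Schrijver and Tardos [5] give $n\Delta$, which Celaya, Kuhlmann, Paat and Weismantel [4] improve to $(4n+2)\Delta/9$ for $n\ge2$. The bounds in [7] and [11] are free of $n$ but grow with $m$. Aliev, Averkov, Jones and Oertel [1] give $\sqrt{\det AA^{T}}-1$. Bounds free of the dimension are known for special sets of minors [4] and for nearly totally unimodular matrices [2].

The closest work is that of Kuhlmann and Xu [10]. They prove the sharp distance bound $\Delta-1$ for $m\le2$, and they treat (2) for two rows, one of them transient. They record as open whether the best bound depends on $m$. We obtain the sharp threshold for a class of problems with any number of rows and any number of transient rows. The question for arbitrary matrices is not settled here.

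## TURNPIKE THEOREMS

We begin with the result to be sharpened, which is theorem 2 of [12].

**TURNPIKE THEOREM 1** (Shapiro): For each $I$ there are integers $t_i$, $i\in I$, such that every $b\in K_B$ with $\bar b_i\ge t_i$, $i\in I$, satisfies

$$F(b)=c_{n+i}+F(b-a_{n+i}),\qquad i\in I. \tag{3}$$

Call a column of a matrix $M$ a *consumer* if it is non-negative. Call it a *producer* of row $\alpha$ if it has exactly one negative entry and that entry is in row $\alpha$. We say that $M$ is *Leontief* if every column is of one of these two kinds and there is a row vector $p>0$ with

$$pM_j\le0\quad\text{for every producer } j. \tag{4}$$

Thus an activity releases at most one resource, and if it does, the amount released is worth at least as much as the inputs. (Compare [14], where the signs are reversed.) Fix such a $p$. Row $\alpha$ is *regular* if at least one of the following holds:

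- (R1) Every producer has an integer entry in row $\alpha$.
- (R2) Every producer $j$ of row $\alpha$ has $pM_j\le-p_\alpha$.

Let $J$ be the set of transient rows of $\bar R$ which contain entries of both signs. We say that $I$ is of *Leontief type* if these rows, after some of them are multiplied by $-1$, form a Leontief matrix $M$. Nothing is required of the other rows.

The next theorem is our main result.

**TURNPIKE THEOREM 2:** Let $I$ be of Leontief type, let $q$ be the number of rows of $M$ that are not regular, and put

$$\theta=\min\{\max(1,q),\,4\Delta\}.$$

Then (3) holds for every $b\in K_B$ with $\bar b_i\ge\theta\Delta$, $i\in I$. If (1) is feasible for such a $b$, it has an optimal solution that differs from the LP solution $(0,\bar b)$ by less than $\theta\Delta$ in every coordinate.

So for sets of Leontief type the threshold is at most $4\Delta^2$, and it is $\Delta$ when $q\le1$. If the empty set is of Leontief type, the distance bound holds for all feasible $b\in K_B$. Here are two cases with threshold $\Delta$.

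(i) $|J|\le1$, with $m$ arbitrary. A single row is always Leontief.

(ii) The transient basic variables are the slacks of side constraints $Mx\le b'$ in which the activities $a_{n+i}$, $i\in I$, do not appear, and $M$ is an integer Leontief matrix. Every row then satisfies (R1). Examples are network constraints, and acyclic bills of materials with arbitrary integer batch sizes.

The threshold $\Delta$ cannot be lowered to $\Delta-1$. For $\Delta\ge2$, take

$$(R,B)=\begin{pmatrix}1&0&1&0\\1&1&0&\Delta\end{pmatrix},\qquad c=(1,2,0,0),\qquad b=\begin{pmatrix}\Delta-1\\ \Delta-1\end{pmatrix},\qquad I=\{1\}.$$

Here $J$ is empty and $\bar b_1=\Delta-1$. But $F(b)=\Delta-1$, while $c_3+F(b-a_3)=\Delta$. Adjoining equations $x'-x''+y'=0$ in new variables of zero cost gives examples with any value of $|J|$, with $q=0$ and the same $\Delta$.

The proof of theorem 2 rests on three lemmas. Let $L$ be any Leontief matrix with $k\ge0$ rows, with repeated columns allowed. By (4),

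$$\text{if } z\ge0 \text{ is supported on producers and } Lz\ge0, \text{ then } Lz=0. \tag{5}$$

Let $N_0$ be the number of consumers and $N_\alpha$ the number of producers of row $\alpha$. Let $U$ be the $k\times k$ matrix whose column $\alpha$ is the sum of the producers of row $\alpha$.

For $\varepsilon>0$, the matrix $\varepsilon\,\mathrm{Id}-U$ has non-positive off-diagonal entries, and $p(\varepsilon\,\mathrm{Id}-U)>0$. Such a matrix has a positive determinant and a non-negative inverse [3, Chapter 6]. Hence $\det(-U)\ge0$, and $(-U)^{-1}\ge0$ whenever the inverse exists.

Empty products and determinants equal 1. A *null set* is a non-empty set of columns with sum zero.

**LEMMA 1:** Suppose the columns of $L$ lie in a lattice $\Lambda$ containing $\mathbb Z^k$ with index at most $\delta$. Let $s\ge1$ be an integer, and suppose that

(a) each row either has sum at most 0, or is regular and has sum less than 1;

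(b) no null set consists of producers only;

(c) there do not exist $s$ pairwise disjoint null sets.

Then

$$(N_0+1)N_1\cdots N_k\le s\,\delta\,\det(-U). \tag{6}$$

For $k=s=\delta=1$, this yields Sissokho's inequality [13]: in a minimal zero-sum sequence of non-zero integers, the number of positive terms times the number of negative terms is at most the sum of the positive terms. The proof below uses the producers of each row in cyclic order, much as arcs are used in rotor-routing [9].

Proof: We may assume $N_1,\dots,N_k>0$. Call an integer vector $g$, indexed by the columns, *level* if

- $Lg=0$;
- its entries on consumers are 0 or 1; and
- its entries on the producers of any one row differ by at most 1.

We first show that if $g$ is level, so are $g^-$ and $(g-\mathbf 1)^+$. Both vectors vanish on consumers, and only the equation needs proof.

Let $z=g^-$, and fix a row $\alpha$. If $z$ vanishes on the producers of $\alpha$, then $(Lz)_\alpha\ge0$. Otherwise $g^+$ vanishes on them, and $(Lz)_\alpha=(Lg^+)_\alpha\ge0$. By (5), $Lz=0$.

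Now let $z=(g-\mathbf 1)^+$, and let $T$ be the set of rows with $(Lz)_\alpha<0$. For $\alpha\in T$, the vector $z$ is positive on some producer of $\alpha$, so $g\ge1$ on all producers of $\alpha$. Since $Lz=L(\mathbf 1-g)^+-L\mathbf 1$, we get $(Lz)_\alpha\ge-(L\mathbf 1)_\alpha$. By (a), row $\alpha$ is regular and $-1<(Lz)_\alpha<0$. This excludes (R1), so (R2) holds. If $T$ were non-empty, summing by rows would give $pLz>-\sum_Tp_\alpha$, while summing by columns would give $pLz\le-\sum_Tp_\alpha$. Thus $T$ is empty, and $Lz=0$ by (5).

Next, a level vector which vanishes on consumers is zero. Otherwise, choose a non-zero such $g$ with $\sum|g_j|$ least. Changing its sign if necessary, assume that it has a positive entry. Then $g^-$ and $(g-\mathbf 1)^+$ are smaller, so both vanish. Hence $g$ is the indicator of a null set of producers, contrary to (b).

It follows that $g^-=(g-\mathbf 1)^+=0$ for every level $g$. That is, *every level vector is a 0–1 vector*. It also follows that $U$ is non-singular, because an integer solution of $U\nu=0$ gives a level vector equal to $\nu_\alpha$ on the producers of $\alpha$ and zero on consumers.

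Order the consumers, and order the producers of each row. For integers $0\le t_0\le N_0$ and $0\le t_\alpha<N_\alpha$, let $\chi(t)$ be the indicator of the first $t_0$ consumers together with the first $t_\alpha$ producers of each row $\alpha$. The number of tuples $t$ is the left side of (6). The sublattice $U\mathbb Z^k$ has at most $\delta\det(-U)$ cosets in $\Lambda$. If (6) fails, there are therefore $s+1$ distinct tuples $t^0,\dots,t^s$ whose images $L\chi(t^l)$ lie in one coset. Number them so that $t^l_0$ is non-decreasing.

Add to each $\chi(t^l)$ an integer vector which is zero on consumers and constant on the producers of each row, so that the resulting vectors $z^l$ have the same image under $L$. For $l>l'$, the difference $z^l-z^{l'}$ is level. It is also non-zero: the last producer of each row reveals the constant added, so $z^l$ determines $t^l$.

Thus $z^1-z^0,\dots,z^s-z^{s-1}$ are indicators of null sets. Their sum $z^s-z^0$ is a 0–1 vector, so these sets are disjoint. This contradicts (c). ∎

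We return to the matrix $M$ of theorem 2. For a non-zero row vector $\omega\in\mathbb R^n$, let $\Delta(\omega)$ be $D$ times the largest absolute minor of $\binom{\omega}{M}$ that uses the first row. Call the vectors $(\omega_j,M_j)$, $j\le n$, and $(0,\pm e_\alpha)$, $\alpha\in J$, *admissible*.

**LEMMA 2:** Let $S\subseteq J$. For $\alpha\in S$, let $(\omega^\alpha,u^\alpha)$ be a non-negative combination of admissible vectors with total weight $N_\alpha$. Suppose the matrix $U$ formed by the $u^\alpha$ on the rows $S$ is non-singular. Let $V$ be the row vector supported on $S$ that satisfies $\omega^\alpha+Vu^\alpha=0$ for $\alpha\in S$. Then every admissible $(\omega',v)$ satisfies

$$|\omega'+Vv|\le\frac{\Delta(\omega)}{D}\cdot\frac{\prod_{\alpha\in S}N_\alpha}{|\det U|}. \tag{7}$$

Proof: Keep only the first row and the rows $S$. The determinant with columns $(\omega',v)$ and $(\omega^\alpha,u^\alpha)$, $\alpha\in S$, equals $(\omega'+Vv)\det U$, as one sees by adding $V$ times the lower rows to the first. By multilinearity it is also a combination, with total weight $\prod N_\alpha$, of determinants of admissible vectors. Expansion along the unit columns shows that each of these has absolute value at most $\Delta(\omega)/D$. ∎

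Call a feasible $x$ in (2) *minimal* if there is no other feasible $\tilde x\le x$. The next proof splits such an $x$ into a remainder and a few pieces that are counted by a group argument. This device follows [8] and [10].

**LEMMA 3:** Let $I$ be of Leontief type, let $b\in K_B$, and let $x$ be minimal in (2). Then

$$|\omega x|<\theta\,\Delta(\omega)\qquad\text{for every }\omega\ne0.$$

Proof: Let $H$ be the subgroup of elements of $G$ whose $J$-coordinates are integers. Put

$$h=|H|,\qquad\delta=D/h,\qquad\gamma=\delta\Delta(\omega)/D=\Delta(\omega)/h.$$

The $J$-coordinates of $B^{-1}\mathbb Z^m$, with the signs used in $M$, form a lattice which contains the columns of $M$ and contains $\mathbb Z^J$ with index $\delta$. Deleting coordinates does not increase this index. Deleting rows also preserves the Leontief property.

*Step 1: there are few disjoint null sets.* Let $\kappa_\alpha$ be either the floor or the ceiling of $(Mx)_\alpha$. Form the matrix $L(\kappa)$ from $x_j$ copies of each $M_j$ and $|\kappa_\alpha|$ copies of each $-\operatorname{sign}(\kappa_\alpha)e_\alpha$. It is Leontief, regular rows remain regular, and its vector of row sums is $Mx-\kappa$.

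We claim that $L(\kappa)$ does not contain $h$ disjoint null sets. Let $x'\le x$ count the copies of the $M_j$ in a null set. Then $x'\ne0$, and $(Mx')_\alpha$ is an integer between 0 and $\kappa_\alpha$. In particular, $\bar Rx'$ represents an element of $H$. Any sequence of $h$ elements of $H$ has a non-empty subsequence with sum zero. So $h$ disjoint null sets would give a null set with $\bar Rx'\in\mathbb Z^m$.

For $\alpha\in J$, we would then have

$$(\bar Rx')_\alpha\ge\min\{0,\lfloor(\bar Rx)_\alpha\rfloor\}\ge-y_\alpha,$$

because $y_\alpha$ is a non-negative integer and $y_\alpha\ge-(\bar Rx)_\alpha$. Hence $x-x'$ satisfies the constraints in $J$. Any other transient row is either non-negative, so that decreasing $x$ preserves its constraint, or non-positive, so that its constraint always holds. Thus $x-x'$ is feasible. This contradicts minimality and proves the claim.

Now remove minimal null sets, one at a time, from the copies of the $M_j$ until none is left. This gives

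$$x=x^0+x^1+\dots+x^r,\qquad r\le h-1,$$

where $x^1,\dots,x^r$ count minimal null sets and $x^0$ contains no null set. Put $s=h-r$.

*Step 2: $|\omega x^l|\le\gamma$ for $l\ge1$.* Take the columns counted by $x^l$, and delete the rows on which they all vanish. If there is no consumer among them, (4) forces $pM_j=0$ for each. In that case delete one more row. Its producers become consumers, and the null sets do not change.

We now have $N_0\ge1$ consumers, and each remaining row has a producer. Omit one consumer and apply lemma 1, with 1 in place of $s$. This gives $N_0\prod N_\alpha\le\delta\det(-U)$.

Apply lemma 2 to the sums of the producers of each row. Since $Mx^l=0$,

$$\omega x^l=\sum_j(\omega_j+VM_j)x_j^l .$$

The producers contribute zero in total. By (7), each of the $N_0$ consumers contributes at most $\gamma/N_0$ in absolute value.

*Step 3: the bound $\max(1,q)\Delta(\omega)$.* Let $S$ be the set of rows on which some column counted by $x^0$ is non-zero. Since $Mx^0=Mx$, we have $\kappa_\alpha=0$ outside $S$. Let $L^0(\kappa)$ be $L(\kappa)$ with the $r$ null sets removed, restricted to the rows $S$.

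On rows that are not regular, take $\kappa_\alpha=\lceil(Mx)_\alpha\rceil$. On regular rows, round independently at random so that $\kappa_\alpha$ has mean $(Mx)_\alpha$. Every outcome $L^0(\kappa)$ satisfies (a). It satisfies (c) by step 1. It satisfies (b) because, by (4), a null set of producers cannot contain a column $-e_\alpha$, and $x^0$ contains no null set. So (6) holds for every outcome.

The choice of $\kappa_\alpha$ affects only the producers of $\alpha$ if $(Mx)_\alpha>0$, and only the consumers if $(Mx)_\alpha<0$. Hence the factors on the left of (6) are independent, and so are the columns of $U$. Taking expectations shows that (6) holds with $N_0$, the $N_\alpha$ and $U$ replaced by their means. We use these mean values for the rest of this step.

With the mean multiplicities, the columns sum to $-f$, where $0\le f_\alpha<1$ and $f_\alpha=0$ on regular rows. Each row of $S$ has a non-zero entry and a non-positive sum, so $N_\alpha>0$. By (6), $U$ is non-singular.

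Apply lemma 2 to the weighted sums of the producers. The right side of (7) is at most $s\gamma/(N_0+1)$. Taking $(\omega',v)=(0,e_\alpha)$ shows that this number also bounds $|V_\alpha|$. Summing $\omega'+Vv$ over the columns with their mean multiplicities gives

$$\omega x^0=\sum_{\text{consumers}}(\omega'+Vv)+Vf, \tag{8}$$

where the sum has total weight $N_0$. Therefore

$$|\omega x^0|\le s\gamma\,\frac{N_0+\sum f_\alpha}{N_0+1}<\max(1,q)\,s\gamma .$$

Since $(r+s)\gamma=\Delta(\omega)$, step 2 now gives $|\omega x|<\max(1,q)\Delta(\omega)$.

*Step 4: the bound $4\Delta\cdot\Delta(\omega)$.* Repeat step 3, rounding up on every row. Now any $f_\alpha$ may be positive. Equation (8) and step 2 give

$$|\omega x|<\Delta(\omega)+|Vf|. \tag{9}$$

We bound $Vf$ by a least-element argument of the kind found in [6]. Among row vectors $X\ge0$ on $S$ satisfying

$$\omega^\alpha+Xu^\alpha\le0,\qquad\alpha\in S,$$

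choose one with $\sum X_\alpha$ least. The constraints say that $X(-U)\ge V(-U)$. Since $(-U)^{-1}\ge0$, they have non-negative solutions, and every solution satisfies $X\ge V$.

If $X_\alpha>0$, constraint $\alpha$ is tight, because decreasing $X_\alpha$ cannot violate any other constraint. Thus $X$ is the vector of lemma 2 for the set $S'=\{\alpha:X_\alpha>0\}$, provided the corresponding matrix is non-singular.

To check this, take only the producers of the rows $S'$, restricted to these rows. Their row sums are non-positive. They contain no null set, since by (5) such a set would be null on all of $S$. Lemma 1 gives $\prod_{S'}N_\alpha\le\delta\det(-U_{S'})$, where $U_{S'}$ is the principal submatrix. So $U_{S'}$ is non-singular, and lemma 2 gives $|\omega'+Xv|\le\gamma$ for every admissible vector. As $|\omega_j|\le\gamma$, we obtain

$$X_\alpha\le\gamma,\qquad |XM_j|\le2\gamma. \tag{10}$$

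Modulo $\mathbb Z^S$, the columns counted by $x^0$ generate a group of order at most $\delta$, and this group contains $f\equiv-Mx^0$. Hence $f$ is congruent to a sum of at most $\delta-1$ of these columns, with repetitions allowed. For each such column, let $\hat M_j$ be $M_j$ with its negative entry, if there is one, replaced by 1. Since $0\le f_\alpha<1$, we have $f\le\sum\hat M_j$.

The entries of $M$ have absolute value at most $\Delta/D$, so (10) gives $X\hat M_j\le(3+\Delta/D)\gamma$. Since $\delta\le D\le\Delta$,

$$Vf\le Xf\le(\delta-1)(3+\Delta/D)\gamma\le(4\Delta-3)\Delta(\omega).$$

Replacing $\omega$ by $-\omega$ bounds $-Vf$ in the same way. By (9), $|\omega x|<4\Delta\cdot\Delta(\omega)$. ∎

Proof of Theorem 2: We always have $F(b)\le c_{n+i}+F(b-a_{n+i})$, so (3) holds if $F(b)=\infty$. Otherwise (2) is feasible. Its objective values are non-negative multiples of $1/D$, so it has an optimal solution $x$. Since $\bar c\ge0$, we may take $x$ to be minimal.

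Let $\omega$ be a unit row vector or a non-zero row of $\bar R$. Every minor in the definition of $\Delta(\omega)$ is then $0$, $\pm1$, or plus or minus a minor of $\bar R$. Hence $\Delta(\omega)\le\Delta$. Lemma 3 gives

$$x_j<\theta\Delta\quad(j=1,\dots,n),\qquad|y_i-\bar b_i|<\theta\Delta\quad(i=1,\dots,m).$$

For $i\in I$ we have $\bar b_i\ge\theta\Delta$, so the integer $y_i$ is at least 1. Thus $(x,y)$ is feasible in (1), and therefore optimal. Removing one unit of $a_{n+i}$ gives $F(b-a_{n+i})\le F(b)-c_{n+i}$, which proves (3). ∎

## SHADOW PRICES ALONG THE TURNPIKE

Lemma 3 can also be applied to the cost row. It then measures how well the LP prices $\pi$ predict a change in $F$, a question that Shapiro [12] discussed qualitatively for transient problems. Let $\Delta_c$ be the largest absolute $(m+1)\times(m+1)$ minor of $\binom cA$.

**COROLLARY 1:** Let $I$ be of Leontief type. Suppose that $b$ and $b'$ both satisfy the conditions of theorem 2, and that (1) is feasible for both. Then

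$$0\le F(b)-\pi b\le\theta\Delta_c,\qquad|F(b')-F(b)-\pi(b'-b)|\le\theta\Delta_c .$$

Proof: With $x$ as in the proof of theorem 2, we have $F(b)-\pi b=\bar cx\ge0$. The case $\bar c=0$ is immediate. Otherwise, each minor of $\binom{\bar c}{\bar R}$ that uses the first row is, up to sign, a maximal minor of $\binom cA$ divided by $D$. So $\Delta(\bar c)\le\Delta_c$, and lemma 3 gives the first assertion. The second follows by subtraction. ∎

When $q\le1$, the error in the LP prediction is thus at most one determinant, whatever the number of rows and the size of the change in resources.

We close by noting what a further extension would require. The counting in lemma 1 produces integer solutions of $Lg=0$, and the Leontief condition is what forces them to be 0–1 vectors. Without it they may have entries of both signs, and then they cannot simply be removed from a solution. We do not know whether the threshold $\Delta$ holds for two arbitrary transient rows.

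## REFERENCES

1) Aliev, I., Averkov, G., Jones, W., and Oertel, T., "Optimal Proximity Bound and Product Function Estimates in Integer Linear Programming," arXiv:2606.13579 (2026).

2) Aprile, M., Fiorini, S., Joret, G., Kober, S., Seweryn, M.T., Weltge, S., and Yuditsky, Y., "Integer Programs with Nearly Totally Unimodular Matrices: The Cographic Case," arXiv:2407.09477 (2024).

3) Berman, A., and Plemmons, R.J., *Nonnegative Matrices in the Mathematical Sciences*, SIAM (1994).

4) Celaya, M., Kuhlmann, S., Paat, J., and Weismantel, R., "Proximity and Flatness Bounds for Linear Integer Optimization," arXiv:2211.14941 (2022).

5) Cook, W., Gerards, A.M.H., Schrijver, A., and Tardos, É., "Sensitivity Theorems in Integer Linear Programming," Mathematical Programming, 34, pp. 251–264 (1986).

6) Cottle, R.W., and Veinott, A.F., Jr., "Polyhedral Sets Having a Least Element," Mathematical Programming, 3 (1972).

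7) Eisenbrand, F., and Weismantel, R., "Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma," arXiv:1707.00481 (2017).

8) Gomory, R.E., "On the Relation Between Integer and Noninteger Solutions to Linear Programs," Proceedings of the National Academy of Sciences, 53, pp. 260–265 (1965).

9) Holroyd, A.E., Levine, L., Mészáros, K., Peres, Y., Propp, J., and Wilson, D.B., "Chip-Firing and Rotor-Routing on Directed Graphs," in *In and Out of Equilibrium 2*, Birkhäuser (2008).

10) Kuhlmann, S., and Xu, L., "Sharp Proximity Bounds for Integer Programs with Few Rows," arXiv:2611.14052 (2026).

11) Lee, J., Paat, J., Stallknecht, I., and Xu, L., "Improving Proximity Bounds Using Sparsity," arXiv:2001.04659 (2020).

12) Shapiro, J.F., "Turnpike Theorems for Integer Programming Problems," Sloan School of Management Working Paper 350-68, M.I.T. (1968); also Operations Research, 18, No. 3 (1970).

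13) Sissokho, P.A., "A Note on Minimal Zero-Sum Sequences over Z," Acta Arithmetica, 166 (2014).

14) Veinott, A.F., Jr., "Extreme Points of Leontief Substitution Systems," Linear Algebra and Its Applications, 1 (1968).

15) Wolsey, L.A., "Extensions of the Group Theoretic Approach in Integer Programming," Management Science, 18, No. 1 (1971).
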